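# SENSITIVITY ANALYSIS FOR MONOTONE IMPLICIT MULTIFUNCTIONS WITHOUT ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies parametric variational inequalities with a monotone $C^2$ map over a convex polyhedron. The unperturbed solution set is nonempty and bounded but may be infinite, and no error bound or second-order sufficient condition is assumed. If the linearized problem in a given direction is solvable at one solution, then every smooth selection controlled by the monotonicity of the map has a derivative in that direction. The derivative is obtained by linearizing at a solution singled out by a second-order inequality. For additive linear perturbations, an exact proto-derivative formula for the associated set-valued image follows, with no solvability assumption. The results are applied to saddle values and to jointly convex vector optimization problems with $C^3$ data.

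*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C29, 90C31.

*Key words and phrases.* implicit multifunction, selection, monotone variational inequality, proto-derivative, parametric vector optimization problem.

## 1. Introduction

The usual way to differentiate the solutions of a parametric problem is to linearize the problem. For locally unique and stable solutions this was justified by Robinson [18] and by King and Rockafellar [11]. For general solution sets, Levy [14] showed that linearization gives an outer estimate of the contingent derivative, and this estimate can be strict.

We consider the implicit multifunction
$$S(u)=\{x\in C\mid 0\in f(x,u)+N_C(x)\},\tag{1}$$
where $C\subset\mathbb R^n$ is a convex polyhedron, $N_C$ is its normal cone map and $f(\cdot,u)$ is monotone on $C$. This model covers smooth convex–concave saddle problems and the Karush–Kuhn–Tucker (KKT) systems of convex programs with nonlinear, parameter-dependent constraints.

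Li and Li [15] proposed to study implicit multifunctions through a selection, which for (1) is
$$Y(u)=\bigcup_{x\in C}\big(\{-f(x,u)\}\cap N_C(x)\big)=-f(S(u),u).\tag{2}$$
Under an error bound, they expressed the derivative of $S$ by that of $Y$. For $Y$ itself they proved an inclusion. When $Y(\hat u)=\{\hat y\}$, it reads
$$DY(\hat u,\hat y)(u)\subset\{-f'(x,\hat u)(\xi,u)\mid x\in S(\hat u),\ \xi\in\Xi(x,u)\},\tag{3}$$
where $\Xi(x,u)$ is the solution set of the problem linearized at $x$. Their proof requires the reference fibre of $f$ to be finite and the fibre map to be upper Lipschitz there. They point out the difficulty of obtaining an equality [15, Remark 3.1].

There are two obstacles. Different points of $S(\hat u)$ can predict different derivatives. Also, the solutions may move faster than any multiple of the perturbation, so that their difference quotients have no cluster point.

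The standard exact formulas exclude the second obstacle by assumption. Shapiro [20] and Auslender and Cominetti [1] allow nonunique multipliers under a second-order sufficient condition. Nonunique solutions are treated in [5, 6, 17, 21] under second-order or growth conditions. The calculus rules of [3, 16] and the recent results on efficient solution maps in [2] use calmness or compactness conditions on difference quotients, and [4] uses strong monotonicity.

Two classical results need no assumption of this kind. One is Gol'shtein's first-order formula for the value of a convex program [9]. The other is Kiselman's theorem [12] that the shadow of a sufficiently smooth convex body in $\mathbb R^3$ has a twice differentiable boundary, which concerns minimization over one unconstrained variable.

In this paper both obstacles are removed for (1), provided that $f$ is $C^2$ and $S(\hat u)$ is bounded. Let $Z(u)$ be the set of $x\in S(\hat u)$ with $\Xi(x,u)\ne\emptyset$, and suppose that it is nonempty. We prove that the system
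$$x\in Z(u),\qquad \xi\in\Xi(x,u),\qquad \langle f''(x,\hat u)(\xi,u)^2,\,z-x\rangle\ge0\quad\forall z\in Z(u)\tag{4}$$
has a solution. Each solution gives the directional derivative of every admissible selection (Definition 2), including (2) when $f(\cdot,u)$ is the gradient of a convex function. The last condition in (4) extends the second-order choice of multipliers in [1, 20] to whole solution sets and to problems without an objective function.

Three consequences follow.

- For jointly convex $C^3$ objectives, (3) becomes an equality once the last condition of (4) is added.
- For a monotone $C^2$ map $\Phi$ and any matrix $A$, the multifunction $A(\Phi+N_C)^{-1}A^T$ is proto-differentiable, with an exact formula, wherever the eliminated variables form a bounded set.
- The saddle value of a $C^3$ convex–concave function with a bounded saddle set has a second-order expansion in every direction with $Z(u)\ne\emptyset$.

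We give no formula for the derivative of $S$ itself. It can have empty values under our assumptions (Example 3.1).

Section 2 collects the tools. Section 3 contains the main theorem, examples and the three consequences. Section 4 treats parametric vector optimization.

## 2. Mathematical preliminaries

We write $\operatorname{ri}$ and $\operatorname{cl}$ for relative interior and closure, and $f''(p)a^2$ for $f''(p)(a,a)$. For a convex cone $K$, let $K^*=\{w\mid\langle w,e\rangle\ge0\ \forall e\in K\}$. Thus $0\in w+N_K(\xi)$ means that $\xi\in K$, $w\in K^*$ and $w\perp\xi$.

**Definition 1** ([19]). The contingent cone $T(\Omega,p)$ consists of the limits of $(p_k-p)/t_k$ with $p_k\in\Omega$ and $t_k\downarrow0$. The contingent derivative $DR(v,y)$ of a multifunction $R$ is the multifunction with graph $T(\operatorname{gph}R,(v,y))$. The map $R$ is *proto-differentiable* at $(v,y)$ if each element of this cone is such a limit for every sequence $t_k\downarrow0$.

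A locally Lipschitz map that has one-sided derivatives in all directions at a point is proto-differentiable there, and its contingent derivative is its directional derivative.

Let $\operatorname{SOL}(M,\Omega)=\{p\in\Omega\mid 0\in M(p)+N_\Omega(p)\}$.

**Lemma 2.1.** *Let $M$ be continuous and monotone on a nonempty closed convex set $\Omega$, and let $\Sigma=\operatorname{SOL}(M,\Omega)$.*

(i) *A point $p\in\Omega$ lies in $\Sigma$ if and only if $\langle M(q),q-p\rangle\ge0$ for all $q\in\Omega$. Hence $\Sigma$ is closed and convex.*

(ii) *$\Sigma\neq\emptyset$ if $\Omega$ is bounded, or if there is $q\in\Omega$ with $\langle M(p),p-q\rangle>0$ for all $p\in\Omega$ of large norm.*

(iii) *$\langle M(p),p'-p\rangle=0$ for $p,p'\in\Sigma$.*

(iv) *For $q\in\Omega$, the function $\gamma_q(p)=\langle M(p),q-p\rangle$ is nonnegative and concave on $\Sigma$.*

*Proof.* Parts (i) and (ii) are the theorems of Minty and of Hartman and Stampacchia (see [10]). In (iii), the numbers $\langle M(p),p'-p\rangle$ and $\langle M(p'),p-p'\rangle$ are nonnegative, and their sum is nonpositive.

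For (iv), let $p=\mu_0p_0+\mu_1p_1$ be a convex combination of points of $\Sigma$, and put $p^t=p+t(q-p)$ for $0<t<1$. By monotonicity and (iii),
$$\langle M(p^t),p^t-p_i\rangle\ge\langle M(p_i),p^t-p_i\rangle=t\gamma_q(p_i).$$
Multiply by $\mu_i$, add, divide by $t$ and let $t\downarrow0$. This gives $\gamma_q(p)\ge\mu_0\gamma_q(p_0)+\mu_1\gamma_q(p_1)$. □

If a matrix $B$, not necessarily symmetric, is positive semidefinite on a subspace $\mathcal L$, then
$$a,e\in\mathcal L,\quad\langle Ba,a\rangle=0\quad\Longrightarrow\quad\langle Be,a\rangle=-\langle Ba,e\rangle.\tag{5}$$

**Lemma 2.2.** *Let $K$ be a polyhedral convex cone and let $B$ be positive semidefinite on $\operatorname{span}K$. Then $E=\operatorname{SOL}(B,K)$ is a polyhedral convex cone. The inclusion $0\in B\xi+c+N_K(\xi)$ is solvable if and only if $c\in E^*$. If $\xi$ is a solution, so is $\xi+\eta$ for every $\eta\in E$ with $\eta\perp c$.*

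*Proof.* By (5), $E=\{\eta\in K\mid B\eta\in K^*,\ (B+B^T)\eta\perp K\}$. If $\xi$ is a solution and $\eta\in E$, then
$$\langle c,\eta\rangle=\langle B\xi+c,\eta\rangle+\langle B\eta,\xi\rangle,$$
and both terms are nonnegative. This proves necessity and the last assertion. Sufficiency is the existence theorem for copositive linear complementarity problems [7, Theorem 3.8.6], applied after writing $K$ as a linear image of an orthant. □

**Lemma 2.3** ([8, Lemma 2E.4]). *Let $C$ be a convex polyhedron, $0\in v+N_C(x)$ and $K=T(C,x)\cap v^\perp$. Then $DN_C(x,-v)=N_K$. If $0\in w+N_K(\xi)$, then $0\in v+tw+N_C(x+t\xi)$ for all small $t>0$.*

Our assumptions on (1) are the following.

**(A1)** $f$ is $C^2$ on an open set containing $C\times U$, where $U\subset\mathbb R^m$ is an open neighborhood of $\hat u$, and $f(\cdot,u')$ is monotone on $C$ for each $u'\in U$.

**(A2)** $S(\hat u)$ is nonempty and bounded.

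By (A1), $\nabla_xf(x,\hat u)$ is positive semidefinite on $\operatorname{span}(C-C)$ for every $x\in C$. So (5) and Lemma 2.2 apply to it.

**Lemma 2.4.** *Assume* (A1) *and* (A2). *Given a neighborhood of $S(\hat u)$, the set $S(u')$ is nonempty and lies in it for all $u'$ near $\hat u$.*

*Proof.* Take a closed ball $\mathbb B$ with $S(\hat u)\subset\operatorname{int}\mathbb B$, and let $S_0(u')=\operatorname{SOL}(f(\cdot,u'),C\cap\mathbb B)$. This set is nonempty. The convex sets $S_0(u')$ and $S(u')$ agree in $\operatorname{int}\mathbb B$, so they are equal whenever one of them is a nonempty compact subset of $\operatorname{int}\mathbb B$. In particular, $S_0(\hat u)=S(\hat u)$. Since $S_0$ has closed graph and values in $\mathbb B$, the assertion follows. □

**Definition 2.** A $C^1$ map $\phi(x,u)$ is *admissible* if there is $\kappa>0$ such that
$$\|\phi(x,u')-\phi(z,u')\|^2\le\kappa\langle f(x,u')-f(z,u'),x-z\rangle\tag{6}$$
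for all $u'$ near $\hat u$ and all $x,z\in C$ near $S(\hat u)$. The corresponding *selection* is $Y_\phi(u')=\phi(S(u'),u')$.

**Remark 2.1.** By Lemmas 2.1(iii) and 2.4, $Y_\phi$ is single-valued near $\hat u$.

Suppose that $f(\cdot,u)$ is the gradient of a convex function on an open convex set containing $C$. Then $f(x,u)-f(z,u)=H(x-z)$, where the averaged Hessian $H$ is symmetric, positive semidefinite and locally bounded. So $\phi=-f$ is admissible, and $Y_\phi$ is the selection (2). Likewise, the gradient of the objective is admissible for the KKT system of a convex program. Any group of variables in which $f$ is strongly monotone is also admissible.

## 3. Sensitivity analysis for monotone implicit multifunctions

For $x\in S(\hat u)$ and a direction $u\in\mathbb R^m$, put
$$K(x)=T(C,x)\cap f(x,\hat u)^\perp,\qquad \Xi(x,u)=\{\xi\mid 0\in f'(x,\hat u)(\xi,u)+N_{K(x)}(\xi)\},$$
and $Z(u)=\{x\in S(\hat u)\mid\Xi(x,u)\ne\emptyset\}$. A *limit solution* is a limit of points $x_k\in S(\hat u+t_ku)$ with $t_k\downarrow0$.

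**Theorem 3.1.** *Assume* (A1) *and* (A2), *and let $Z(u)\ne\emptyset$.*

(i) *If $x\in Z(u)$, and $z$ belongs to $Z(u)$ or is a limit solution, then the segment $[x,z)$ lies in $Z(u)$. Thus $Z(u)$ is convex and its closure contains all limit solutions.*

(ii) *System* (4) *has a solution.*

(iii) *For every solution $(x,\xi)$ of* (4) *and every admissible $\phi$,*
$$\lim_{t\downarrow0}\frac{Y_\phi(\hat u+tu)-Y_\phi(\hat u)}{t}=\phi'(x,\hat u)(\xi,u).\tag{7}$$

The proof rescales the problem around a whole convex set of solutions, rather than around one point. Fix $u$, write $\Xi(x)=\Xi(x,u)$, and set
$$g(x)=f(x,\hat u),\qquad h(x)=\nabla_uf(x,\hat u)u,\qquad r_\theta(x,\xi)=\tfrac12f''(x,\hat u)(\xi,\theta u)^2,\qquad r=r_1.$$
For every real $\theta$,
$$f(x+t\xi,\hat u+t\theta u)=g(x)+t\big(g'(x)\xi+\theta h(x)\big)+t^2r_\theta(x,\xi)+o(t^2).\tag{8}$$

By Lemma 2.1(iii), $\langle g(x)-g(z),x-z\rangle=0$ on $S(\hat u)$. Since $f(\cdot,\hat u+tu)$ is monotone, it follows that $h$ is monotone on $S(\hat u)$. Hence
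$$W=\operatorname{SOL}(h,S(\hat u))$$
is nonempty, compact and convex.

**Lemma 3.2.** *Let $t_k\downarrow0$, $u_k=\hat u+t_ku$, $x_k\in S(u_k)$ and $x_k\to\bar x$. Let $x\in Z(u)$, $\xi\in\Xi(x)$ and $p_k=x+t_k\xi$. Then, for large $k$,*
$$0\le\langle f(p_k,u_k)-f(x_k,u_k),p_k-x_k\rangle\le t_k^2\langle r(x,\xi),x-\bar x\rangle+o(t_k^2).\tag{9}$$
*Moreover, $x$ and $\bar x$ belong to $W$.*

*Proof.* By Lemma 2.3 and (8), for large $k$ we have $p_k\in C$, and there is $n_k\in N_C(p_k)$ with
$$f(p_k,u_k)+n_k=t_k^2r(x,\xi)+o(t_k^2).\tag{10}$$
Since $\langle n_k,p_k-x_k\rangle\ge0$ and $\langle f(x_k,u_k),p_k-x_k\rangle\ge0$, we obtain (9).

Let $z\in S(\hat u)$, and let $(q_k)$ be either $(x_k)$ or $(p_k)$. Then
$$\langle f(z,u_k),z-q_k\rangle\ge\langle f(q_k,u_k),z-q_k\rangle\ge-O(t_k^2),\qquad \langle g(z),z-q_k\rangle\le0.$$
Subtracting and dividing by $t_k$ gives $\langle h(z),z-\lim q_k\rangle\ge0$. Now apply Lemma 2.1(i). □

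In the next two lemmas, $\Omega$ is any nonempty closed convex subset of $W$, and $D=\operatorname{span}(\Omega-\Omega)$. By Lemma 2.1(iii), $g(x)$ and $h(x)$ are orthogonal to $D$ for all $x\in\Omega$.

**Lemma 3.3.** (i) *The cone $K(x)$ is the same cone $K$ for all $x\in\operatorname{ri}\Omega$, and $D\subset K$. For $x\in\Omega$, $e\in K$ and $d\in D$,*
$$\langle g(x),e\rangle=\langle g'(x)d,e\rangle=\langle g'(x)e,d\rangle=0.\tag{11}$$

(ii) *For $x\in\Omega$, let $\Xi_K(x)=\{\xi\mid0\in g'(x)\xi+h(x)+N_K(\xi)\}$. Then $\Xi(x)\subset\Xi_K(x)$. Conversely, for each $\xi\in\Xi_K(x)$ there is $\xi'\in\Xi(x)$ with $r(x,\xi')-r(x,\xi)\perp D$.*

(iii) *For every real $\theta$, the map*
$$M_\theta(x,\xi)=\big(r_\theta(x,\xi),\ g'(x)\xi+\theta h(x)\big)$$
*is monotone on $\Omega\times K$.*

*Proof.* (i) For $q\in C$, the function $\gamma_q(x)=\langle g(x),q-x\rangle$ is nonnegative and concave on $\Omega$. If it vanishes at one point of $\operatorname{ri}\Omega$, it therefore vanishes on $\Omega$. So the face $C_0=\{q\in C\mid\gamma_q(x)=0\}$ does not depend on $x\in\operatorname{ri}\Omega$, and it contains $\Omega$.

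For such $x$, the convex cone $K(x)=\operatorname{cone}(C_0-x)$ contains $D$, and hence does not depend on $x$. The first identity in (11) holds because $\gamma_q=0$ on $\Omega$ for $q\in C_0$. Differentiating it along $\Omega$ gives the second. In particular $\langle g'(x)d,d\rangle=0$, and (5) gives the third.

(ii) Fix $x^\circ\in\operatorname{ri}\Omega$ and put $d=x^\circ-x\in K(x)$. We use two observations.

(a) If $e\in K$, then $e+\sigma d\in K(x)$ for large $\sigma$. Indeed, $x^\circ+e/\sigma\in C$ and $g(x)\perp K$.

(b) If $e\in K(x)$, then $\langle g'(x)d,e\rangle\ge0$, and equality implies $e\in K$. To see this, scale $e$ so that $q=x+e\in C$. Then $\gamma_q(x)=0$, and concavity gives
$$\langle g'(x)d,e\rangle=\gamma_q'(x)d\ge\gamma_q(x^\circ)\ge0.$$
If the left side is zero, then $q\in C_0$, and so $e=(q-x^\circ)+d\in K$.

Let $\xi\in\Xi(x)$ and $w=g'(x)\xi+h(x)$. By (5) and (b),
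$$0\le\langle w,d\rangle=-\langle g'(x)d,\xi\rangle\le0.$$
Thus $\xi\in K$ and $w\perp d$. By (a), $w\in K^*$. Hence $\xi\in\Xi_K(x)$.

Conversely, let $\xi\in\Xi_K(x)$ and define $w$ as before. Put $\xi'=\xi+\sigma d$ and $w'=w+\sigma g'(x)d$. For large $\sigma$ we have $\xi'\in K(x)$, and $w'\perp\xi'$ by (11). Applying (b) to the finitely many generators of $K(x)$ shows that $w'\in K(x)^*$ for large $\sigma$. So $\xi'\in\Xi(x)$. Finally,
$$r(x,\xi')-r(x,\xi)=\sigma g''(x)\big(d,\xi+\tfrac\sigma2d\big)+\sigma h'(x)d.$$
This vector is orthogonal to $D$, as one sees by differentiating the relations $g'(x)e\perp D$ $(e\in K)$ and $h(x)\perp D$ along $\Omega$.

(iii) Let $x,z\in\operatorname{ri}\Omega$ and $\xi,\zeta\in K$. For small $t>0$, the points $x+t\xi$ and $z+t\zeta$ lie in $C$. Write the monotonicity inequality for $f(\cdot,\hat u+t\theta u)$ at these points and expand it by (8). The terms of orders $1$ and $t$ vanish by (11) and $h\perp D$. The coefficient of $t^2$ is therefore nonnegative:
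$$P_{x,z}(\xi,\zeta,\theta):=\big\langle M_\theta(x,\xi)-M_\theta(z,\zeta),\,(x-z,\xi-\zeta)\big\rangle\ge0.\tag{12}$$
By continuity this holds for all $x,z\in\Omega$. □

The next lemma controls the directions in which the linearized problem is degenerate. It takes the place of a second-order sufficient condition. For $x\in\Omega$, let $E(x)=\operatorname{SOL}(g'(x),K)$.

**Lemma 3.4.** *Let $\bar x\in\Omega$ and $\eta\in E(\bar x)$. Suppose that $\bar x\in\operatorname{ri}\Omega$, or that $0\in r_0(\bar x,\eta)+N_\Omega(\bar x)$. Put $\ell_\eta(x)=\langle h(x),\eta\rangle$. Then $\eta\in E(x)$ for all $x\in\Omega$. Moreover, for $x,z\in\Omega$, $\xi\in K$ and $\sigma\ge0$,*
$$g'(x)\eta-g'(z)\eta\perp K,\tag{13}$$
$$\ell_\eta(z)-\ell_\eta(x)=\langle h'(x)\eta,x-z\rangle,\tag{14}$$
$$\langle r(x,\xi+\sigma\eta)-r(x,\xi),x-z\rangle=\sigma\big(\ell_\eta(z)-\ell_\eta(x)\big).\tag{15}$$
*In particular, $\ell_\eta$ is affine on $\Omega$, and it is nonnegative on $\Omega\cap Z(u)$.*

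*Proof.* By (12), $\langle r_0(\bar x,\eta),\bar x-z\rangle=P_{\bar x,z}(\eta,0,0)\ge0$ for $z\in\Omega$. If $\bar x\in\operatorname{ri}\Omega$, this forces $r_0(\bar x,\eta)\perp D$. So the second hypothesis holds in both cases.

The closed convex set $\operatorname{SOL}(M_0,\Omega\times K)$ thus contains the ray $\{\bar x\}\times\mathbb R_+\eta$. It also contains $\Omega\times\{0\}$, and hence $\Omega\times\{\eta\}$. Therefore $\eta\in E(x)$ for every $x\in\Omega$, and $P_{x,z}(\eta,0,0)=0$ by Lemma 2.1(iii).

Consequently $(\eta,0,0)$ minimizes the quadratic form $P_{x,z}$ on $K\times K\times\mathbb R$. Let $e\in K$. Differentiate in the directions $(e,0,0)$, $(0,e,0)$ and $(0,0,\pm1)$, and use (5). We obtain
$$\langle g''(x)(\eta,e),x-z\rangle\ge0,\qquad\langle g'(z)\eta-g'(x)\eta,e\rangle\ge0,$$
and (14). Exchanging $x$ and $z$ in the second inequality gives (13).

The first inequality gives $g''(x)(\eta,e)\perp D$ on $\operatorname{ri}\Omega$, and hence on $\Omega$. Since
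$$r(x,\xi+\sigma\eta)-r(x,\xi)=\sigma g''(x)\big(\eta,\xi+\tfrac\sigma2\eta\big)+\sigma h'(x)\eta,$$
(15) follows from (14). The nonnegativity of $\ell_\eta$ on $\Omega\cap Z(u)$ follows from Lemmas 3.3(ii) and 2.2. □

*Proof of Theorem 3.1.* (i) Assume $z\ne x$ and take $\Omega=[x,z]$, which lies in $W$ by Lemma 3.2. By Lemma 3.4, $E(\cdot)$ is constant on the open segment. Let $\eta_1,\dots,\eta_s$ generate this cone, and put $\ell_i=\ell_{\eta_i}$. These functions are affine, and $\ell_i(x)\ge0$. By Lemma 2.2, a point of the open segment belongs to $Z(u)$ exactly when all $\ell_i$ are nonnegative there. It remains to show that $\ell_i(z)\ge0$ for all $i$.

This is part of Lemma 3.4 if $z\in Z(u)$. Let $z$ be a limit solution, and suppose that some $\ell_i(z)$ is negative. Let $x^*$ be the last point of $[x,z]$ at which all $\ell_i$ are nonnegative. It is either $x$ or a point of the open segment, so $x^*\in Z(u)$. For some $i$ we have $\ell_i(x^*)=0>\ell_i(z)$.

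Take $\xi\in\Xi_K(x^*)$. By Lemma 2.2, $\xi+\sigma\eta_i\in\Xi_K(x^*)$ for all $\sigma\ge0$. Lemma 3.3(ii), (9) and (15) give
$$0\le\langle r(x^*,\xi+\sigma\eta_i),x^*-z\rangle=\langle r(x^*,\xi),x^*-z\rangle+\sigma\ell_i(z).$$
This is impossible for large $\sigma$.

(ii) Take $\Omega=\operatorname{cl}Z(u)$, a closed convex subset of $W$. By Lemma 3.3(ii), it suffices to show that $\operatorname{SOL}(M_1,\Omega\times K)\ne\emptyset$.

Let $\varepsilon_k\downarrow0$. Since $M_1$ is monotone and $\Omega$ is bounded, the map $M_1(x,\xi)+(0,\varepsilon_k\xi)$ satisfies the condition in Lemma 2.1(ii). Hence there are $(x_k,\xi_k)\in\Omega\times K$ with
$$0\in r(x_k,\xi_k)+N_\Omega(x_k),\qquad w_k:=g'(x_k)\xi_k+h(x_k)+\varepsilon_k\xi_k\in K^*,\qquad w_k\perp\xi_k.\tag{16}$$
If $(\xi_k)$ is bounded, any cluster point of $(x_k,\xi_k)$ is the required solution.

Suppose that it is unbounded. After passing to a subsequence, $\|\xi_k\|\to\infty$, $\xi_k/\|\xi_k\|\to\eta$, $x_k\to\bar x$, and all $\xi_k$ lie in the relative interior of one face $K_0$ of $K$. Then $\eta\in K_0$ and $w_k\perp K_0$. Dividing the first two relations in (16) by $\|\xi_k\|^2$ and $\|\xi_k\|$, respectively, gives
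$$0\in r_0(\bar x,\eta)+N_\Omega(\bar x),\qquad g'(\bar x)\eta\in K^*\cap K_0^\perp.$$
So Lemma 3.4 applies. In particular, $\ell_\eta\ge0$ on $Z(u)$, and hence on $\Omega$. By (5) and (13),
$$\langle g'(x_k)\xi_k,\eta\rangle=-\langle g'(x_k)\eta,\xi_k\rangle=-\langle g'(\bar x)\eta,\xi_k\rangle=0.$$
Therefore $0=\langle w_k,\eta\rangle=\ell_\eta(x_k)+\varepsilon_k\langle\xi_k,\eta\rangle$. The right side is positive for large $k$, a contradiction.

(iii) Let $t_k\downarrow0$ and $u_k=\hat u+t_ku$. By Lemma 2.4, after passing to a subsequence there are $x_k\in S(u_k)$ with $x_k\to\bar x$. By (i), $\bar x\in\operatorname{cl}Z(u)$, so (4) gives $\langle r(x,\xi),x-\bar x\rangle\le0$. Now (6) and (9) yield
$$Y_\phi(u_k)=\phi(x+t_k\xi,u_k)+o(t_k)=Y_\phi(\hat u)+t_k\phi'(x,\hat u)(\xi,u)+o(t_k).$$
Every sequence $t_k\downarrow0$ has such a subsequence, which proves (7). □

**Remark 3.1.** If $S(\hat u)$ is a single point, the last condition in (4) is void. Plain linearization is then correct whenever it is solvable, however degenerate the solution is.

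If $f(\cdot,\hat u)$ is affine, then $Z(u)\ne\emptyset$ for every $u$. Indeed, Lemma 2.3 gives $\Xi(x,0)\subset T(S(\hat u),x)$, so $W\subset Z(u)$ by Lemma 2.2. This covers matrix games, and linear and convex quadratic programs with nonempty bounded KKT sets. All data may be perturbed, as long as (A1) holds.

The first example below shows both obstacles mentioned in the introduction. The other two concern the hypotheses of Theorem 3.1.

**Example 3.1.** Let $C=\{0\}\times[1,2]$, $\hat u=0$ and $f=\nabla_x\varphi$, where
$$\varphi(x,u)=\frac{(x_1-u)^2}{2x_2}+a(x_2-1)^6.$$
For $a\ge0$ this function is jointly convex on $\{x_2>0\}$. Let $Y$ be the selection (2), and let $u\ne0$.

If $a=0$, then $S(0)=C$, and the right side of (3) is the segment $\{(u/x_2,0)\mid1\le x_2\le2\}$. The last condition in (4) reads $-u^2x_2^{-2}(z_2-x_2)\ge0$ for all $z_2\in[1,2]$, so it selects $x_2=2$. Indeed, $Y(u)=(u/2,u^2/8)$.

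If $a=1$, the solution for small $u$ satisfies $12x_2^2(x_2-1)^5=u^2$. Thus $x_2-1$ has order $|u|^{2/5}$, and $DS(0,(0,1))(u)=\emptyset$. Nevertheless $Y(u)=(u/x_2,0)$ has the derivative $(u,0)$ given by (7).

**Example 3.2.** The class $C^2$ cannot be replaced by $C^{1,1}$. Let $C=\mathbb R\times[-1,1]$, $\hat u=0$ and
$$f(x,u)=\big((11+x_2)x_1-u,\ \ x_1^2(x_2-\sin\ln|x_1|)\big),$$
with second component $0$ when $x_1=0$. The derivative of $f$ is locally Lipschitz. On $C$,
$$\langle\nabla_xf(x,u)e,e\rangle=(11+x_2)e_1^2+\beta x_1e_1e_2+x_1^2e_2^2\quad\text{with }|\beta|\le6,$$
and this is at least $e_1^2$. So $f(\cdot,u)$ is monotone and $\phi=x_1$ is admissible.

We have $S(0)=\{0\}\times[-1,1]$, and the linearized problem is solvable at every point of this set. For $u>0$, however, the solution satisfies $u=(11+\sin\ln x_1)x_1$. Hence $Y_\phi(u)/u$ oscillates between $1/12$ and $1/10$ as $u\downarrow0$.

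**Example 3.3.** The assumption $Z(u)\neq\emptyset$ cannot be dropped. For $C=\mathbb R$ and $f(x,u)=x^3-u$, the map $\phi=x^2$ satisfies (6) with $\kappa=4/3$, but $Y_\phi(u)=|u|^{2/3}$.

Nor can $C$ be an arbitrary closed convex set. For $f=x-u$ and $\phi=x$, the selection is the metric projection onto $C$, which need not be directionally differentiable [13].

We now derive the three consequences. The first turns (3) into an equality.

**Corollary 3.5.** *Let $\varphi$ be $C^3$ and jointly convex on an open convex set containing $C\times U$. Let $f=\nabla_x\varphi$ and assume* (A2). *Then the selection* (2) *is single-valued and Lipschitz near $\hat u$, and it is proto-differentiable at $(\hat u,\hat y)$, where $\hat y=Y(\hat u)$. For every $u$,*
$$DY(\hat u,\hat y)(u)=\big\{-f'(x,\hat u)(\xi,u)\ \big|\ x\in S(\hat u),\ \xi\in\Xi(x,u),\ 0\in f''(x,\hat u)(\xi,u)^2+N_{S(\hat u)}(x)\big\}.$$

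*Proof.* Let $x\in S(\hat u)$ and $\eta\in\Xi(x,0)$. Then $\varphi''(x,\hat u)(\eta,0)^2=0$, so $(\eta,0)$ lies in the kernel of the full Hessian. Thus $\langle h(x),\eta\rangle=0$, and $Z(u)=S(\hat u)$ by Lemma 2.2.

Let $x_i\in S(u_i)$ with $u_1,u_2$ near $\hat u$, and put $\Delta=\nabla\varphi(x_1,u_1)-\nabla\varphi(x_2,u_2)$. The argument of Remark 2.1 and the monotonicity of $N_C$ give
$$\|\Delta\|^2\le\kappa\langle\Delta,(x_1-x_2,u_1-u_2)\rangle\le\kappa\|\Delta\|\,\|u_1-u_2\|.$$
So $Y$ is Lipschitz. Apply Theorem 3.1 with $\phi=-f$. □

In the next result, the values of the multifunction and of its derivative may be general sets.

**Theorem 3.6.** *Let $\Phi$ be $C^2$ on an open set containing the convex polyhedron $C$, and monotone on $C$. Let $A$ be any $m\times n$ matrix, and put*
$$R(v)=\{Ax\mid A^Tv\in\Phi(x)+N_C(x)\}.$$
*Let $\hat y\in R(\hat v)$, and suppose that*
$$Z=\{x\mid Ax=\hat y,\ A^T\hat v\in\Phi(x)+N_C(x)\}$$
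*is bounded. Then $R$ is proto-differentiable at $(\hat v,\hat y)$, and*
$$DR(\hat v,\hat y)(v)=\big\{A\xi\ \big|\ x\in Z,\ A^Tv\in\Phi'(x)\xi+N_{K(x)}(\xi),\ 0\in\Phi''(x)\xi^2+N_Z(x)\big\},\tag{17}$$
*where $K(x)=T(C,x)\cap(\Phi(x)-A^T\hat v)^\perp$.*

*Proof.* We use Minty's change of variables. Put
$$f(x,u)=\Phi(x)+A^T(Ax-u),\qquad\phi(x,u)=Ax,\qquad\hat u=\hat v+\hat y.$$
Then (6) holds on all of $C$ with $\kappa=1$, so $A$ is constant on each solution set. Hence $S(\hat u)=Z$. Moreover, $y\in R(v)$ if and only if $y=Y_\phi(v+y)$. Since $R$ is monotone, $Y_\phi$ is Lipschitz with constant $1$. It is defined near $\hat u$ by Lemma 2.4.

If $x\in Z$ and $\eta\in\Xi(x,0)$, then $\langle\Phi'(x)\eta,\eta\rangle+\|A\eta\|^2=0$, so $A\eta=0$. Lemma 2.2 gives $Z(u)=Z$ for every $u$.

By Theorem 3.1, $Y_\phi$ is directionally differentiable at $\hat u$. Thus $R$ is proto-differentiable, and $y\in DR(\hat v,\hat y)(v)$ exactly when $y$ is the derivative of $Y_\phi$ in the direction $u=v+y$. By parts (ii) and (iii) of the theorem, this holds exactly when (4) has a solution with $A\xi=y$. That is (17). □

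**Remark 3.2.** The multifunctions $R$ of this form include all maps $(\Phi+N_C)^{-1}$. They are closed under three operations.

- For the sum $R_1+R_2$, use the product problem and $A(x_1,x_2)=A_1x_1+A_2x_2$.
- For $BRB^T$, replace $A$ by $BA$.
- For $R^{-1}$, use the monotone map $(x,v)\mapsto(\Phi(x)-A^Tv,Ax)$ on $C\times\mathbb R^m$ and the projection onto $v$.

So (17) is an exact calculus rule for every operator built by these operations from monotone $C^2$ maps and polyhedral normal cones. Its only qualification condition is the boundedness of $Z$.

The third consequence is a second-order counterpart of Gol'shtein's formula. Let $C=C^1\times C^2$ and write $x=(x^1,x^2)$. Let $L(x,u)$ be $C^3$ near $C\times U$, convex in $x^1$ and concave in $x^2$ on $C$. For $f=(\nabla_{x^1}L,-\nabla_{x^2}L)$, the set $S(u)$ consists of the saddle points. Denote the saddle value by $V(u)$.

**Theorem 3.7.** *In this setting, assume* (A2) *and $Z(u)\ne\emptyset$. For every solution $(x,\xi)$ of* (4), *as $t\downarrow0$,*
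$$V(\hat u+tu)=V(\hat u)+t\nabla_uL(x,\hat u)u+\tfrac12t^2L''(x,\hat u)(\xi,u)^2+o(t^2).$$

*Proof.* We use the notation of Lemma 3.2 and pass to subsequences as before. The cone $K(x)$ is a product whose $i$th factor is orthogonal to $\nabla_{x^i}L(x,\hat u)$. So the right side at $t=t_k$ equals $L(p_k,u_k)+o(t_k^2)$.

Write $r(x,\xi)=(r^1,r^2)$. The saddle inequalities
$$L(x_k^1,p_k^2,u_k)\le V(u_k)\le L(p_k^1,x_k^2,u_k),$$
together with convexity, concavity and (10), give
$$\langle r^1,\bar x^1-x^1\rangle+o(1)\le\frac{V(u_k)-L(p_k,u_k)}{t_k^2}\le-\langle r^2,\bar x^2-x^2\rangle+o(1).$$
By (4), it suffices to show that $\operatorname{cl}Z(u)$ contains the rectangle $\Omega=[x^1,\bar x^1]\times[x^2,\bar x^2]$.

The saddle set $S(\hat u)$ is a product. Since $h$ is monotone on it, the function $\nabla_uL(\cdot,\hat u)u$ is convex–concave there. Its saddle set is $W$, so $W$ is a product and $\Omega\subset W$.

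Let $z\in\operatorname{ri}\Omega$ and $(\eta^1,\eta^2)\in E(z)$. The off-diagonal part of $g'(z)$ is skew. Its diagonal blocks are symmetric and positive semidefinite on the spans of the factors of $K$. So the $i$th diagonal block maps $\eta^i$ to a vector orthogonal to the $i$th factor. It follows that $(\eta^1,0)$ and $(0,\eta^2)$ both lie in $E(z)$.

Take $\eta=(\eta^1,0)$ and $d=(d^1,0)\in D$. By symmetry of second derivatives,
$$\ell_\eta'(z)d=\langle h'(z)d,\eta\rangle=\langle h'(z)\eta,d\rangle.$$
By (14) the same number equals $-\langle h'(z)\eta,d\rangle$, so it is zero. Thus the affine function $\ell_\eta$ depends only on the second block. It is nonnegative on the diagonal $[x,\bar x]$ by Theorem 3.1(i) and Lemma 3.4, and hence on all of $\Omega$.

The same argument applies to $(0,\eta^2)$. Lemma 2.2 now gives $\operatorname{ri}\Omega\subset Z(u)$. □

## 4. Applications to parametric vector optimization problems

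Consider the problem
$$VOP(u)\qquad\min\nolimits_{\mathbb R^p_+}F(x,u)\quad\text{s.t. }G(x,u)\le0.$$
We assume that $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ and $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^q$ are $C^3$ and have jointly convex components. The properly efficient solutions are then the minimizers of the weighted sums $\langle w,F(\cdot,u)\rangle$ with $w>0$.

Let $L=\langle w,F\rangle+\langle\lambda,G\rangle$. For $w>0$, define
$$\mathcal E(u,w)=\big\{(F(x,u),\nabla_uL)\ \big|\ \nabla_xL=0,\ G(x,u)\in N_{\mathbb R^q_+}(\lambda)\text{ for some }(x,\lambda)\big\}.$$
Its elements are pairs $(y,\pi)$, where $y$ is an efficient value for the weight $w$ and $\pi$ is a marginal price of the parameter. Neither component need be unique.

Fix $\hat w>0$ and $(\hat y,\hat\pi)\in\mathcal E(\hat u,\hat w)$, attained at $\hat x$. As in [15], put
$$\tilde X=\{x\mid G(x,\hat u)\le0,\ F(x,\hat u)=\hat y\}.$$
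Let $\Lambda$ be the set of KKT multipliers at $\hat x$ for which $\nabla_uL=\hat\pi$.

**Theorem 4.1.** *Suppose that $\tilde X$ is bounded and that $G(x,\hat u)<0$ for some $x$. Then $\mathcal E$ is proto-differentiable at $((\hat u,\hat w),(\hat y,\hat\pi))$. A pair $(y,\pi)$ belongs to its derivative in the direction $(u,w)$ if and only if there are $x\in\tilde X$, $\lambda\in\Lambda$, $\xi\in\mathbb R^n$ and $\mu\in\mathbb R^q$ such that, with $\delta=(\xi,u)$,*
$$y=F'\delta,\qquad(0,\pi)=L''\delta+F'^Tw+G'^T\mu,\qquad G'\delta\in N_{\mathcal K}(\mu),\tag{18}$$
$$L'''\big(\delta,\delta,(z-x,0)\big)\ge0\quad\forall z\in\tilde X,\qquad\langle\lambda'-\lambda,G''\delta^2\rangle\le0\quad\forall\lambda'\in\Lambda.\tag{19}$$
*Here $\mathcal K=T(\mathbb R^q_+,\lambda)\cap G(x,\hat u)^\perp$. The function $L$ is taken with the weights $(\hat w,\lambda)$, and all derivatives are with respect to $(x,u)$ at $(x,\hat u)$.*

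*Proof.* We apply Theorem 3.6 in the variables $(x,u,w,\lambda)$, with
$$C=\mathbb R^n\times\mathbb R^m\times\mathbb R^p_+\times\mathbb R^q_+,\qquad\Phi=(\nabla_xL,\nabla_uL,-F,-G),\qquad A(x,u,w,\lambda)=(u,w).$$
The map $\Phi$ is $C^2$. It is monotone on $C$ because $L$ is convex in $(x,u)$ and linear in $(w,\lambda)$. For $w>0$, we have $(y,\pi)\in\mathcal E(u,w)$ exactly when $(u,w)\in R(\pi,-y)$.

All points of $\tilde X$ minimize the same weighted sum, so they have the same multipliers. For each such multiplier, the tangent affine minorant of $L$ at $(\hat x,\hat u)$ touches $L$ on $\tilde X\times\{\hat u\}$. So $\nabla_uL$ is constant on this set. Therefore
$$Z=\tilde X\times\{(\hat u,\hat w)\}\times\Lambda.$$
This convex set is bounded, since Slater's condition bounds $\Lambda$.

The first-order conditions in (17) become (18). The second-order condition splits over the two factors and becomes (19), except for the additional term
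$$2\langle w,F''(\delta,e)\rangle+2\langle\mu,G''(\delta,e)\rangle,\qquad e=(z-x,0),$$
in the first inequality. We show that this term vanishes under (18).

If a smooth convex function is constant on $\tilde X\times\{\hat u\}$, its gradient and Hessian annihilate $e$. This applies to each $F_i$, to each $G_j$ with $\lambda_j>0$, and to $L$. Multiplying the second equation of (18) by $e$ thus gives $\langle\mu,G'e\rangle=0$.

If $\lambda_j=0$ and $\mu_j\ne0$, then $\mu_j>0$ and $G_j(x,\hat u)=0$, so $G_j'e\le G_j(z,\hat u)\le0$. The preceding equality forces $G_j(z,\hat u)=0$, for every $z\in\tilde X$. Hence every $G_j$ with $\mu_j\ne0$ is constant on $\tilde X\times\{\hat u\}$, and the additional term is zero. □

**Corollary 4.2.** *Let $p=1$, and let $V(u)$ be the optimal value of $VOP(u)$. Suppose that Slater's condition holds at $\hat u$ and that the solution set $\tilde X$ at $\hat u$ is nonempty and bounded. Then, for every $\hat\pi\in\partial V(\hat u)$, the subdifferential $\partial V$ is proto-differentiable at $(\hat u,\hat\pi)$. Its derivative in the direction $u$ consists of the vectors $\pi$ given by* (18) *and* (19) *with $\hat w=1$ and $w=0$. Moreover, $V$ is twice epi-differentiable at $\hat u$ for $\hat\pi$.*

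*Proof.* The KKT set at $\hat u$ is nonempty and bounded. By Lemma 2.4, solutions exist for all nearby parameters, so the convex function $V$ is finite near $\hat u$. There, $\partial V(u)$ is the set of vectors $\nabla_uL$ at the KKT pairs. Repeat the proof of Theorem 4.1 with $w$ fixed at $1$ and $A(x,u,\lambda)=u$.

The last assertion follows because a convex function is twice epi-differentiable exactly where its subdifferential is proto-differentiable [19, Theorem 13.40]. □

**Remark 4.1.** Theorem 4.2 of [15] does not assume convexity, but it requires $\tilde X$ to be finite, the fibre map to be upper Lipschitz and an error bound to hold. Theorem 4.1 needs none of these three conditions. It describes the efficient values and prices rather than the solutions, and it also describes their dependence on the weights.
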